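# Which Depth Scalings of Residual Networks Generalize? A Dichotomy in the Deep-Layer Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** A residual network (ResNet) with $L$ independently initialized layers has a stable forward pass whenever its step size $\tau$ lies between $1/L$ and $1/\sqrt L$. At fixed width, the known depth-independent generalization bounds cover only $\tau=O(1/L)$. We treat the whole range, for networks within a bounded, suitably normalized Euclidean distance of a Gaussian initialization. For smooth activation functions, the generalization gap on $S$ samples is $O(1/\sqrt S)$ uniformly in $L$ and $\tau$, including the diffusive scaling $\tau=1/\sqrt L$. For ReLU and other activation functions with a kink, the gap vanishes uniformly in depth if and only if $L\tau$ stays bounded. Once $L\tau$ exceeds a power of $\log L$, a ball of arbitrarily small fixed radius interpolates arbitrary labels on $\Omega(L)$ random inputs, at a margin independent of $L$.

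## 1. Introduction

A ResNet with step size $\tau$ and depth $L$ can be read as a discretized dynamical system with terminal time $T=L\tau$. Its number of parameters diverges with $L$. A basic question is whether the number of samples needed for generalization diverges too.

Several results answer no when $T$ is fixed. Marion [1] proved a depth-independent bound of order $S^{-1/4}$ for weights that vary slowly across layers. Huang, Sun and Wu [2], whose work is our starting point, obtained the order $S^{-1/2}$ in both discrete and continuous time for a large family of activation functions. Related bounds use weighted path norms [3], near-identity blocks [4] or a mean-field limit [5]. For weights of order one, the constants in [1–4] are exponential in $T$.

Fixed $T$ is only one end of the range of interest. With independent initial weights, the critical scaling is $\tau=1/\sqrt L$, that is, $T=\sqrt L$, and the limit is a stochastic differential equation [6]. This scaling is advocated in [7], while [8] advocates $1/L$. Chizat [9] describes the training dynamics for $1\le T\ll\sqrt L$. Rough path estimates give forward stability for Brownian-like weights [10]. We know of no depth-independent generalization bound for fixed-width networks with $T\to\infty$, and of no result excluding one.

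We determine when such a bound exists. Our contributions are as follows.

1. For smooth activation functions, the dependence on $T$ can be removed entirely. The gap is $O(1/\sqrt S)$ uniformly over $1\le T\le\sqrt L$ (Theorem 3.2).
2. For activation functions with a kink, uniform generalization fails whenever $T$ is unbounded. If $T\ge(\log L)^{4n+13}$, where $n$ is the state dimension, the sample complexity is at least proportional to $L$, and hence to the number of residual parameters (Theorem 3.3).

Smoothness is known to help in bounds that are independent of *width* [11, 12]. Here the width is fixed and the effect comes from depth. Memorization by deep ReLU networks is also well known when the weights can be designed freely [13]. Our construction keeps every random weight matrix and shifts one bias per layer by a vanishing amount.

Several tools are borrowed. The upper bound combines nonlinear variation of constants, a dyadic argument of the kind used in rough path theory, and the proof of Maurer's chain rule [14]. The lower bound shrinks a region, rearranges it and expands it again, following an idea of Bauer and Maor for diffeomorphism groups [15]. It also uses Pierrehumbert's random sine shears [16], the negative-moment drift argument familiar from random mixing, and the log-determinant potential familiar from linear bandits.

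Section 2 sets up the problem, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Notations and problem formulation

### 2.1. Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The closed ball of radius $\rho$ about $0\in\mathbb R^n$ is $B_\rho$, and $e_j$ are the coordinate vectors. The state dimension $n\ge2$ and the hidden width $m\ge1$ are fixed. Constants $C,c>0$ may depend on $n$, $m$, the activation function, and the parameters fixed in the statement at hand. They never depend on $L$, $T$ or $S$.

### 2.2. Residual networks and their scalings

For $\theta=(W,V,b,b')\in\mathbb R^{n\times m}\times\mathbb R^{m\times n}\times\mathbb R^m\times\mathbb R^n$, let $\phi(x;\theta)=W\psi(Vx+b)+b'$. On an input $d\in\mathbb R^{n_{\rm d}}$, with $n_{\rm d}\ge2$, the network computes

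$$x^0=Ud,\qquad x^{l+1}=x^l+\tau\phi(x^l;\theta_l)\quad(0\le l<L),\qquad f_\Theta(d)=u\cdot x^L+u_0 .$$

Throughout, $\tau=T/L$ and $1\le T\le\sqrt L$. In particular, $L\tau^2\le1$.

The initial parameters $\xi_0,\dots,\xi_{L-1}$ of the blocks are independent standard Gaussian vectors, independent of the data. Define

$$\operatorname{dist}(\Theta)^2=|U|^2+|u|^2+u_0^2+\frac{T^2}{L}\sum_{l<L}|\theta_l-\xi_l|^2,\qquad \mathcal F_{L,T}(R)=\{f_\Theta:\operatorname{dist}(\Theta)\le R\}.$$

The weight $T^2/L$ is the natural one, because changing every layer by order $1/T$ can change the output by order one. Its inverse $L/T^2$ is the learning rate for which training has a nontrivial deep limit [9]. Consider gradient flow on a $[0,1]$-valued loss, with this rate in the blocks and rate one in the outer layers. By the energy identity, it increases $\operatorname{dist}$ by at most $\sqrt t$ in time $t$.

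### 2.3. The generalization problem

Given i.i.d. samples $(d_i,Y_i)_{i\le S}$ and a loss $\ell$, the generalization gap is

$$GE_S(f)=\mathbb E\,\ell(f(d),Y)-\frac1S\sum_{i\le S}\ell(f(d_i),Y_i).$$

The empirical Rademacher complexity is $\mathscr R_S(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}S^{-1}\sum_i\varepsilon_if(d_i)$, where the $\varepsilon_i$ are independent signs. We ask when the supremum of $GE_S$ over $\mathcal F_{L,T}(R)$ tends to zero uniformly in $L$.

## 3. Main results

**Definition 3.1.** An activation function is *admissible* if

$$\psi(t)=\psi_0(t)+\sum_{k=1}^{k_0}J_k\max\{t-s_k,0\},$$

where $\psi_0\in C^3(\mathbb R)$ has bounded derivatives of orders $1,2,3$, the $s_k$ are distinct, and $J_k\ne0$. It is *smooth* if $k_0=0$ and *kinked* otherwise.

Tanh, sigmoid, softplus, GELU and SiLU are smooth. ReLU, leaky ReLU, hard tanh and soft thresholding are kinked. We use the following assumptions.

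- $(A_1)$ The function $\psi$ is admissible, and the inputs satisfy $|d|\le1$.
- $(A_2)$ The loss takes values in $[0,1]$ and is $1$-Lipschitz in its first argument.
- $(A_3)$ Two independent inputs satisfy $\mathbb E|d-d'|^{-1}<\infty$.

Assumption $(A_3)$ is needed only for the lower bound. It holds, for example, if two coordinates of $d$ have a bounded joint density.

**Theorem 3.2 (Generalization at every scaling).** Assume $(A_1)$ and $(A_2)$, and let $R>0$ and $\delta\in(0,1)$. There is $C=C(n,m,\psi,R,\delta)$ such that the following holds for all $L$ and all $T\in[1,\sqrt L]$.

If $\psi$ is smooth, then with probability at least $1-\delta$ over the initialization, every sample of every size satisfies $\mathscr R_S(\mathcal F_{L,T}(R))\le C/\sqrt S$. Moreover, for each $S$, with probability at least $1-2\delta$,

$$\sup_{f\in\mathcal F_{L,T}(R)}GE_S(f)\le \frac C{\sqrt S}.$$

If $\psi$ is kinked, both bounds hold with $e^{CT}$ in place of $C$.

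The proof is in Section 4.1.

**Theorem 3.3 (Memorization beyond the $1/L$ scaling).** Let $\psi$ be kinked, and let $R\in(0,1]$ and $\epsilon\in(0,1)$. There is $\gamma=\gamma(n,m,\psi,R,\epsilon)\in(0,1)$ such that every input distribution satisfying $(A_1)$ and $(A_3)$ has the following properties.

1. For every $S$ there is $T_0$ such that the following holds for $T_0\le T\le\sqrt L$ and any fixed labels $Y_i\in\{\pm1\}$. With probability at least $1-\epsilon$, some $f\in\mathcal F_{L,T}(R)$ satisfies $Y_if(d_i)\ge\gamma$ for at least $(1-\epsilon)S$ indices.
2. There are $c,L_0>0$ such that the following holds whenever
$$L\ge L_0,\qquad(\log L)^{4n+13}\le T\le\sqrt L,\qquad S\le cL .$$
With probability at least $1-\epsilon$, there is a set $I$ of at least $(1-\epsilon)S$ indices for which
$$\{(f(d_i))_{i\in I}:f\in\mathcal F_{L,T}(R)\}\supset[-\gamma,\gamma]^I .$$

The probabilities are over the inputs and the initialization.

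The proof is in Sections 4.2 and 4.3.

**Corollary 3.4 (Dichotomy).** Let $\psi$ be admissible and let $T_L\in[1,\sqrt L]$. The limit

$$\lim_{S\to\infty}\ \sup_L\ \mathbb E\sup_{f\in\mathcal F_{L,T_L}(R)}GE_S(f)=0$$

holds for all $R$, and all distributions and losses satisfying $(A_1)$ and $(A_2)$, if and only if $\psi$ is smooth or $\sup_LT_L<\infty$.

*Proof.* Sufficiency follows from Theorem 3.2, since $\delta$ is arbitrary.

For necessity, take inputs satisfying $(A_3)$, independent fair signs as labels, and the ramp loss $\ell(t,Y)=\min\{1,\max\{1-Yt,0\}\}$. Every predictor has risk at least $1/2$. Apply Theorem 3.3(1) with $R=1$ and $\epsilon=1/10$, and multiply the readout by $1/\gamma$. For every $S$ there is then a depth at which, with probability at least $9/10$, some $f\in\mathcal F_{L,T_L}(1/\gamma)$ has gap at least $2/5$. ∎

**Remark 3.5 (Regularized training).** Consider global minimizers of the empirical ramp loss plus $\lambda\operatorname{dist}(\Theta)^2$. They lie in $\mathcal F_{L,T}(\lambda^{-1/2})$, so for smooth $\psi$ they generalize uniformly in depth. For kinked $\psi$, take $\gamma$ for $R=1$ and fix $\lambda\le\epsilon\gamma^2$. In the setting of Theorem 3.3(2), with probability at least $1-\epsilon$, every minimizer has training loss at most $2\epsilon$, even on pure noise.

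**Remark 3.6 (Sharpness).** Theorem 3.3(2) gives a fat-shattering dimension of order at least $L$, at a scale independent of $L$. Its condition on $T$ cannot be relaxed to $T=o(\log L)$, because Theorem 3.2 then gives sample complexity $L^{o(1)}$.

**Remark 3.7 (Comparison).** The table shows how the sample complexity at a small fixed accuracy depends on $L$, for weights of order one. The constants in [1, 2] are explicit in the widths, whereas ours are not.

| | $\tau=1/L$ | $\tau=L^{-a}$, $\ 1/2\le a<1$ |
|---|---|---|
| [1], independent initial weights | $O(L)$ | $\exp(O(L^{1-a}))$ |
| [2] | $O(1)$ | $\exp(O(L^{1-a}))$ |
| This paper, smooth $\psi$ | $O(1)$ | $O(1)$ |
| This paper, kinked $\psi$ | $O(1)$ | $\Omega(L)$ |

## 4. Proofs

Suppose that $X_{l+1}=X_l+a_l+\mu_l$, where the $\mu_l$ are martingale differences. For $q\ge2$, Burkholder's and Minkowski's inequalities give

$$\|X_k-X_0\|_q\le\sum_{l<k}\|a_l\|_q+C_q\Big(\sum_{l<k}\|\mu_l\|_q^2\Big)^{1/2}.\tag{4.1}$$

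We always use (4.1) together with the discrete Grönwall inequality. We write $\Phi_{l,k}$ for the map $x^l\mapsto x^k$ of the untrained network.

### 4.1. Proof of Theorem 3.2

Trained weights may depend on the entire initialization, so martingale estimates do not apply to trained trajectories. We first obtain estimates that hold for all perturbations at once.

**Lemma 4.1.** Let $\psi$ be smooth, and let $\rho\ge1$ and $\Lambda,\delta>0$. There is $C$ such that, with probability at least $1-\delta$, the following hold.

(a) Every sequence that starts in $B_\rho$ at some layer and satisfies
$$|x^{l+1}-\Phi_{l,l+1}(x^l)|\le c_l(1+|x^l|),\qquad\textstyle\sum_lc_l\le\Lambda,$$
stays in $B_C$.

(b) For all $l\le k$ and $l'\le k'$,
$$\|\Phi_{l,k}\|_{C^2(B_\rho)}\le C,\qquad\|\Phi_{l,k}-\Phi_{l',k'}\|_{C^1(B_\rho)}\le C\Big(\frac{|l-l'|+|k-k'|}L\Big)^{1/3}.$$

*Proof.* **Step 1: dyadic blocks.** For $I=[l,k)$, put $h_I=(k-l)/L$ and $\Phi_I=\Phi_{l,k}$. Since $W$ and $b'$ are centered, $\Phi_{l,k}(x)$ and its first three derivatives in $x$ are martingales in $k$. Also $|D_x^j\phi|\le C|W||V|^j$ for $j=1,2,3$. By (4.1) and induction on $j$, for every $q\ge2$,

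$$\|\Phi_I(x)-x\|_q\le C\sqrt{h_I}\,(1+|x|),\qquad\|D^j(\Phi_I-\mathrm{id})(x)\|_q\le C\sqrt{h_I}.$$

Call $I$ dyadic if $I=[a2^j,(a+1)2^j)\subset[0,L)$ for integers $a,j\ge0$. For $\varrho\ge1$, define

$$H_\varrho=\max_{I\text{ dyadic}}h_I^{-1/3}\|\varrho^{-1}\Phi_I(\varrho\,\cdot)-\mathrm{id}\|_{C^{3/4}(B_3)},\qquad H'_\varrho=\max_{I\text{ dyadic}}h_I^{-1/3}\|\Phi_I-\mathrm{id}\|_{C^2(B_\varrho)}.$$

Fix $q>\max\{4n,12\}$. The embeddings $W^{1,q}\subset C^{3/4}$ and $W^{3,q}\subset C^2$, together with $\sum_Ih_I^{q/6}\le2$, give

$$\mathbb EH_\varrho^q\le C\ \text{ uniformly in }\varrho,\qquad\mathbb E(H_\varrho')^q\le C(\varrho).$$

Every interval is a disjoint union of dyadic intervals, with at most two of each length.

**Step 2: the cost of crossing a shell.** Suppose that $H_\varrho\le H$. Suppose also that a sequence as in (a) has $|x^l|\le\varrho$ and next leaves $B_{2\varrho}$ at layer $k$. Write $h=(k-l)/L$ and $c(I)=\sum_{l'\in I}c_{l'}$. We claim that

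$$c([l,k))+h\ge c_H>0.\tag{4.2}$$

We may assume $Hh^{1/3}\le1$. Measure lengths in units of $\varrho$. For dyadic $I=[a,b)\subset[l,k)$, let $E_I=|x^b-\Phi_I(x^a)|$. If $I_-$ and $I_+$ are the two halves of $I$, then

$$E_I\le E_{I_-}+E_{I_+}+Hh_{I_+}^{1/3}E_{I_-}^{3/4},$$

because both points at which $\Phi_{I_+}$ is evaluated lie in $B_3$.

Let $\Sigma_j$ be the sum of $E$ over the $2^j$ equal dyadic parts of $I$. Hölder's inequality gives $\Sigma_{j-1}\le\Sigma_j+Hh_I^{1/3}2^{-j/12}\Sigma_j^{3/4}$. Hence

$$\Sigma_{j-1}^{1/4}\le\Sigma_j^{1/4}+Hh_I^{1/3}2^{-j/12}.$$

At the level of single layers, $\Sigma_j\le3c(I)$. Summing over $j$ gives $E_I\le C(c(I)+Hh_I^{1/3})$, and the same bound follows for $|x^b-x^a|$. Summing over a dyadic decomposition of $[l,k)$ yields $1\le C(c([l,k))+Hh^{1/3})$. This proves (4.2).

**Step 3: conclusion.** By Markov's inequality, $\sum_l\tau^2(1+|\xi_l|)^4\le C$ with probability at least $1-\delta/4$. On this event, one step multiplies $1+|x^l|$ by at most a constant $K_1\ge1$.

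Put $\varrho_j=\rho(3K_1)^j$. Let $k_j$ be the first exit from $B_{2\varrho_j}$, and let $l_j$ be the last earlier visit to $B_{\varrho_j}$. Since $|x^{k_j}|\le\varrho_{j+1}$, the intervals $[l_j,k_j)$ are disjoint.

Choose $H$ so that $\mathbb P(H_\varrho>H)\le\delta/8$ for all $\varrho$, and choose $j_0>2(\Lambda+1)/c_H$. With probability at least $1-\delta/4$, at least half of the indices $j<j_0$ have $H_{\varrho_j}\le H$. By (4.2), the sequence cannot cross all these shells. This proves (a).

Now apply (a) to unperturbed trajectories, and bound $H'$ on the ball that contains them. Composing dyadic blocks gives
$$\|\Phi_I-\mathrm{id}\|_{C^2}\le Ch_I^{1/3}\quad\text{for all intervals }I,$$
on any prescribed ball and with any prescribed probability less than one. For the second estimate in (b), compare both maps with $\Phi_{\min(l,l'),\max(k,k')}$. This map is obtained from each of them by composing on both sides with short blocks. ∎

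For a class $\mathcal X$ of vector-valued maps, let $\mathscr G(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}S^{-1}\sum_i\langle Z_i,x(d_i)\rangle$, where the $Z_i$ are independent standard Gaussian vectors. The next lemma is a version of the chain rule in [14].

**Lemma 4.2.** Let $\mathcal X$ take values in a ball. Let $\mathcal H$ be a class of $K$-Lipschitz maps on that ball, with uniform covering numbers $\mathcal N(t)$. Then, for a universal constant $C$,

$$\mathscr G(\mathcal H\circ\mathcal X)\le CK\mathscr G(\mathcal X)+\frac C{\sqrt S}\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt .$$

*Proof.* By the majorizing measure theorem [17], the expected supremum of a centered Gaussian process is comparable to the functional $\gamma_2$ of its canonical metric. On $\mathcal H\times\mathcal X$, this metric is at most $S^{-1/2}$ times the uniform metric on $\mathcal H$ plus $K$ times the canonical metric on $\mathcal X$. Taking products of admissible partitions bounds its $\gamma_2$ by a constant times the sum of the two separate functionals. Bound the first by Dudley's integral and the second by the majorizing measure theorem. ∎

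*Proof of Theorem 3.2.* Assume first that $\psi$ is smooth. We work on the event $\sum_l(1+|\xi_l|)^4\le CL$ and on the events of Lemma 4.1 used below. Their total failure probability can be taken to be at most $\delta$.

**Step 1: the perturbations.** Let $\operatorname{dist}(\Theta)\le R$ and $\varrho_l=|\theta_l-\xi_l|$. Write

$$\tau\big(\phi(\cdot;\theta_l)-\phi(\cdot;\xi_l)\big)=c_lg_l,\qquad c_l=\tau\varrho_l\big((1+|\xi_l|)^2+\varrho_l\big),$$

with $g_l=0$ if $\varrho_l=0$. Since $\sum_l\varrho_l^2\le R^2L/T^2$, Cauchy–Schwarz gives $\sum_lc_l\le CR+R^2=:\Lambda$. Also $|g_l(x)|\le C(1+|x|)$. By Lemma 4.1(a), all trained states lie in one fixed ball.

On this ball, all the $g_l$ belong to a bounded, uniformly Lipschitz class $\mathcal D\ni0$ with $\log\mathcal N(t)\le C/t$. There are two cases.

- If $\varrho_l\ge1$, then $g_l$ is a sum of $2m+2$ maps $x\mapsto a\chi(v\cdot x)$, with $|a|=|v|=1$ and $|\chi(0)|+\operatorname{Lip}\chi\le C$. Such functions $\chi$ on a bounded interval have entropy at most $C/t$.
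- If $\varrho_l<1$, then for some unit vector $e$,
$$g_l=\big((1+|\xi_l|)^2+\varrho_l\big)^{-1}\int_0^1\partial_\theta\phi(\cdot;\xi_l+t\varrho_le)\,e\,dt .$$
This is $C$-Lipschitz in $x$ and in $(\xi_l,\varrho_l,e)$, and it is bounded by $C/(1+|\xi_l|)$. These maps therefore have polynomial covering numbers.

**Step 2: variation of constants.** Telescoping $\Phi_{l,k}(x^l)$ over $l$ gives

$$x^k=\Phi_{0,k}(Ud)+\sum_{l<k}c_l\mathsf H_{l,k}(x^l),\qquad\mathsf H_{l,k}(x)=\int_0^1D\Phi_{l+1,k}\big(\Phi_{l,l+1}(x)+tc_lg_l(x)\big)g_l(x)\,dt.\tag{4.3}$$

Let $\mathcal H$ consist of all maps of this form, with arbitrary $l<k$, $c_l\in[0,\Lambda]$ and $g_l\in\mathcal D$. Apply Lemma 4.1(b) on a larger fixed ball. It shows that $\mathcal H$ is bounded and uniformly Lipschitz, with entropy at most $C/t$. The same holds for $\{\Phi_{0,k}\}_k$.

**Step 3: Grönwall's inequality in the spent budget.** Define

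$$\mathcal X_t=\Big\{x^k(\cdot;\Theta):\operatorname{dist}(\Theta)\le R,\ k\le L,\ \sum_{l<k}c_l\le t\Big\}.$$

Let $Z(t)$ be the supremum whose expectation is $\mathscr G(\mathcal H\circ\mathcal X_t)$. It is nonnegative and nondecreasing in $t$. For $x^k\in\mathcal X_t$, the sum in (4.3) contributes at most

$$\sum_{l<k}c_lZ\Big(\sum_{l'<l}c_{l'}\Big)\le\int_0^tZ(s)\,ds$$

to $S^{-1}\sum_i\langle Z_i,x^k(d_i)\rangle$. The maps $d\mapsto Ud$ have Gaussian complexity at most $R\sqrt{n/S}$. Lemma 4.2 therefore gives

$$\mathscr G(\mathcal X_t)\le\frac C{\sqrt S}+C\int_0^t\Big(\mathscr G(\mathcal X_s)+\frac1{\sqrt S}\Big)ds .$$

Hence $\mathscr G(\mathcal X_\Lambda)\le C/\sqrt S$. Apply Lemma 4.2 once more to the readout, and use $\mathscr R_S\le\sqrt{\pi/2}\,\mathscr G$. Symmetrization, scalar contraction and McDiarmid's inequality then bound the gap.

For kinked $\psi$, repeat Steps 2 and 3 with $\Phi_{l,k}$ replaced by the identity, $c_l=\tau(1+|\theta_l|)^2$, and $c_lg_l=\tau\phi(\cdot;\theta_l)$. Now $\Lambda\le CT$, and the states lie in a ball of radius $e^{CT}$. The $g_l$ are sums of $C$-Lipschitz ridge maps, whose entropy integral on this ball is at most $e^{CT}$. The resulting bound is $e^{CT}/\sqrt S$. ∎

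### 4.2. Three lemmas for the lower bound

From now on $\psi$ is kinked, and we put $J=J_1$ and $s=s_1$. In each layer, $(w,v,b)$ denotes the initial outgoing vector, incoming vector and bias of the first neuron. We only ever replace this $b$ by $b+\beta_l$. The *cost* of these shifts is $T^2L^{-1}\sum_l\beta_l^2$.

The kinks of only a fraction $O(r)$ of the layers meet a given ball of radius $r$. Shifting just these biases is cheap, and it is enough to distort the ball by a constant factor. The first lemma makes this precise.

An *$M$-map* is a composition of $M$ time-one flows of vector fields $F(y)=g(y_j)e_{j'}$, where

$$g(0)=0,\qquad|g'|\le M,\qquad\operatorname{Lip}g'\le M,\qquad\operatorname{supp}g'\subset[-M,M].$$

An $M$-map fixes $0$ and is bi-Lipschitz with constant $e^{M^2}$.

**Lemma 4.3 (Simulation at scale $r$).** For every integer $M\ge1$ there is $r_0>0$ with the following property. Let $T^{-1/2}\le r\le r_0$ and $\omega=\omega(r)=r^{1/(2n+6)}$. Let $G$ be an $M$-map and let $z\in\mathbb R^n$.

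In a block of at most $\omega L$ consecutive layers, one can choose shifts of expected cost at most $\omega$. The length of the block depends only on $M,r,L$. The shifts depend only on $G$, $z$ and the initialization of the block.

If $z,y,y'\in B_M$, the resulting map $\Psi$ of the block satisfies each of the following with probability at least $1-\omega$:

$$|\Psi(z)-z|\le\omega,\qquad\Big|\frac{\Psi(z+ry)-\Psi(z+ry')}r-\big(G(y)-G(y')\big)\Big|\le\omega|y-y'|.\tag{4.4}$$

*Proof.* Constants here may depend on $M$ but not on $r$.

**Step 1: the shifts.** Put $\kappa=\omega^2$, so that $r=\kappa^{n+3}$. Let $N=\lceil\kappa^2L\rceil$ and $h=N/L$. Since $L\ge T^2\ge r^{-4}$, we have $\kappa^2\le h\le2\kappa^2$ and $1/N\le\kappa$. Also $\tau=Th/N$ and $N\tau^2\le h$.

Assign $N$ layers to each of the $M$ fields, and let $z_l$ be the trajectory of $z$ in the shifted network. Let $\varphi$ be the standard Gaussian density. For the field $g(y_j)e_{j'}$, define

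$$\zeta(v)=\frac{\mathbf 1\{|v-e_j|\le\kappa\}}{\mathbb P(|v-e_j|\le\kappa)},\qquad\tilde w=\sqrt{\pi/2}\,\operatorname{sign}(w_{j'}).$$

Then $\mathbb E[w\tilde w]=e_{j'}$, and $\zeta$ is of order $\kappa^{-n}$ on its support. Set $\beta_l=0$ if $|z_l|>M+1$. Otherwise set

$$\beta_l=\beta(b)=\frac{\tilde w\,\zeta(v)}{JTh\,\varphi(b)}\;g'\Big(\frac{s-v\cdot z_l-b}r\Big).$$

As a function of $b$, this is supported in an interval of length $2Mr$ inside a fixed compact set. It satisfies

$$|\beta|\le\bar\beta:=\frac{C\kappa^{-n}}{Th}\le C\kappa r,\qquad\operatorname{Lip}\beta\le C\kappa.$$

The expected cost is at most $CT^2h\cdot\kappa^{-n}r/(Th)^2\le C\kappa$. For small $r_0$, both $C\kappa$ and $MN/L$ are at most $\omega$.

**Step 2: the mean field.** Condition on the earlier layers, and suppose $|z_l|\le M+1$. The unshifted block has mean zero. Hence the mean of the shifted block is

$$\bar\phi(x)=\mathbb E[wH(v\cdot x)],\qquad H(t)=\int\big[\psi(t+b+\beta(b))-\psi(t+b)\big]\varphi(b)\,db .$$

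The part $\psi_0$ contributes $O(\bar\beta r)$ to $H'(t)$. For the $k$th kink, put $b_k=s_k-t$. The map $b\mapsto b+\beta(b)$ is increasing, and it takes the value $b_k$ at a point $b^*=b_k-\beta(b_k)+O(\kappa\bar\beta)$. This kink therefore contributes

$$J_k\int_{b^*}^{b_k}\varphi=J_k\beta(b_k)\varphi(b_k)+O(\kappa\bar\beta).$$

At $x=z_l+ry$ we obtain

$$Th\,H'(v\cdot x)=\tilde w\zeta(v)\Big[\sum_k\frac{J_k}J\,g'\Big(v\cdot y+\frac{s-s_k}r\Big)+O(\kappa)\Big].$$

The terms with $k\ne1$ are bounded, and they vanish unless $|y|\ge c/r$. Multiplying by $wv^\top$ and averaging gives

$$Th\,D\bar\phi(z_l+ry)=DF(y)+O\big(\kappa(1+|y|)\big),\qquad\|Th\,D\bar\phi\|\le C.\tag{4.5}$$

In addition, $|\bar\phi|\le C\,\mathbb E[|w||\beta|]\le Cr/(Th)$. If $|z_l|>M+1$, then $\bar\phi=0$.

**Step 3: fluctuations.** By (4.1), $\|z_l-z\|_4\le C(r+\sqrt h)\le C\kappa$. In particular, $\mathbb P(|z_l|>M+1)^{1/4}\le C\kappa$.

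Write the trajectories of the two other points as $z_l+ry_l$ and $z_l+ry_l'$, and let $\Delta_l=y_l-y'_l$. A block is $C|W||V|$-Lipschitz whatever its biases are. Thus (4.5) gives

$$\Delta_{l+1}=\Delta_l+\frac1N\big(F(y_l)-F(y_l')+a_l\big)+\mu_l,$$

where the $\mu_l$ are martingale differences with $\|\mu_l\|_4\le C\tau\|\Delta_l\|_4$, and

$$|a_l|\le C|\Delta_l|\min\big\{1,\ \kappa(1+|y_l|+|y_l'|)+\mathbf 1\{|z_l|>M+1\}\big\}.$$

By (4.1), $\|\Delta_l\|_4\le C|\Delta_0|$. Taking one of the two points to be $z$ also gives $\|y_l\|_4,\|y_l'\|_4\le C$. Hence $\|a_l\|_2\le C\kappa|\Delta_0|$. The martingale terms contribute at most $C\kappa|\Delta_0|$ in total.

Let $\bar y_l,\bar y_l'$ be the exact flows at time $l/N$, and let $\bar\Delta_l$ be their difference. Since $DF$ is Lipschitz, the one-step Euler error of $\bar\Delta_l$ is $O(|\Delta_0|/N^2)$. For $y'=0$, Grönwall's inequality gives $\|y_l-\bar y_l\|_2\le C\kappa$. For general $y'$, use

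$$|F(y_l)-F(y'_l)-F(\bar y_l)+F(\bar y'_l)|\le C|\Delta_l-\bar\Delta_l|+C\big(|y_l-\bar y_l|+|y'_l-\bar y'_l|\big)|\Delta_0| .$$

A second application of Grönwall's inequality gives $\|\Delta_l-\bar\Delta_l\|_2\le C\kappa|\Delta_0|$. By Chebyshev's inequality, each estimate in (4.4) fails with probability at most $C\omega^2\le\omega$. ∎

The next lemma shows that $L$ biases can move order $L$ points independently, although only by tiny amounts.

**Lemma 4.4 (Independent displacements).** Let $x_1^0,\dots,x_S^0\in B_1$ be i.i.d. and independent of the initialization, with $\mathbb E|x_1^0-x_2^0|^{-1}\le E_0$. Let $\epsilon\in(0,1)$. There are $c,L_0>0$ such that the following holds for $L\ge L_0$, $L/2\le L_1\le L$ and $S\le cL$.

With probability at least $1-\epsilon$, there is a set $I$ of at least $(1-\epsilon)S$ indices with this property. Any displacements of length at most $L^{-24}$ of the points $\Phi_{0,L_1}(x_i^0)$, $i\in I$, can be produced simultaneously by shifts $\beta\in\mathbb R^{L_1}$ with $|\beta|\le L^{-17}$.

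*Proof.* **Step 1: typical behavior.** Let $x_i^l=\Phi_{0,l}(x_i^0)$, and define

$$\mathcal E_l=\frac1S\sum_i(1+|x_i^l|^2)+\frac1{S^2}\sum_{i\ne j}|x_i^l-x_j^l|^{-1}.$$

For a unit vector $e$ and a standard Gaussian $Z\in\mathbb R^n$, we have $\mathbb E|e+\sigma Z|^{-1}\le1+C\sigma^2$ for all $\sigma>0$. To see this, split $|x|^{-1}$ into a function with bounded second derivatives and an integrable function supported in $B_{1/2}$. This uses $n\ge2$.

Given the past and the layer's incoming weights and biases, the increment of $x_i^l-x_j^l$ is an isotropic Gaussian of scale at most $C\tau|V||x_i^l-x_j^l|$. It follows that $(1+C\tau^2)^{-l}\mathcal E_l$ is a supermartingale. Hence, for some constant $E_*$, we have $\max_l\mathcal E_l\le E_*$ with probability at least $1-\epsilon/2$.

Let $A_l$ be the block diagonal $nS\times nS$ Jacobian of layer $l$ at these points. With probability $1-o(1)$ as $L\to\infty$:

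- $|\xi_l|\le\log L$ for all $l$;
- all preactivations are at distance at least $L^{-3}$ from every kink;
- every product $A_{k-1}\cdots A_l$ and its inverse have norm at most $L^2$.

The first two facts are union bounds. For the third, each diagonal block of $A_l$ has the form $\mathrm{Id}+\tau B$, with $B$ odd in $W$. Replace $B$ by zero when $|\xi_l|>\log L$. Multiplication by $(\mathrm{Id}+\tau B)^{\pm1}$ then increases the expected squared Frobenius norm by a factor of at most $1+C\tau^2$. Apply Markov's inequality to the at most $SL^2$ products.

**Step 2: a Gram matrix.** The derivative of layer $l$ with respect to $b$ is $\tau p_l$, where $p_l=(\psi'(v\cdot x_i^l+b)w)_{i\le S}$. Define

$$\Gamma_0=L^{-11}\mathrm{Id},\qquad\Gamma_{l+1}=A_l\Gamma_lA_l^\top+p_lp_l^\top .$$

Let $\Pi_l$ be the spectral projection of $\Gamma_l$ onto its eigenvalues at most $L^{-2}$. Call layer $l$ *deficient* if $\operatorname{rank}\Pi_l\ge\epsilon S$. Call it *successful* if $A_l$ is invertible and

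$$|\Pi_lA_l^{-1}p_l|\ge c_1:=\tfrac14|J|\sqrt{\epsilon/2}.$$

We claim that, given the past, a deficient layer with $\mathcal E_l\le E_*$ is successful with probability at least a constant $p_*>0$.

Drop the index $l$. Let $\xi'$ consist of all entries of $\xi$ except $b$, and let $\Pi_{ii}$ be the diagonal $n\times n$ blocks of $\Pi$. By isotropy, for a large constant $H$,

$$\mathbb E\Big[\sum_iw^\top\Pi_{ii}w;\ |\xi'|\le H\Big]\ge\tfrac34\operatorname{tr}\Pi\ge\tfrac34\epsilon S .$$

Each summand is at most $H^2$. So, counting only on the event $|\xi'|\le H$, the expected number of indices with $w^\top\Pi_{ii}w\ge\epsilon/2$ is at least $\epsilon S/(4H^2)$.

Put $t=t_0/S$. Discard $i$ if $|x_i|>H'$, or if $|v\cdot(x_j-x_i)+s-s_k|\le t$ for some $j\ne i$ and some $k$. The expected number of discarded indices is at most $E_*S(H'^{-2}+k_0t_0)$. For large $H'$ and small $t_0$, an expected number of at least $\epsilon S/(8H^2)$ indices remain.

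Fix $\xi'$ and a remaining index $i$. Put $b_i=s-v\cdot x_i$, and compare $A^{-1}p$ at the two biases $b_i\pm t'$, where $0<t'<t/2$. Between these biases only point $i$ crosses a kink. Its block changes by $Jw+O(\tau+t)$, and every other block changes by $O(t)$. Therefore $\Pi A^{-1}p$ changes by at least

$$|J|\sqrt{\epsilon/2}-C_H(\tau+t\sqrt S)\ge2c_1$$

for small $t_0$ and large $L$. So at least one of the two biases is successful.

The intervals $(b_i-t/2,b_i+t/2)$ are disjoint and lie in a fixed compact set. At least half of each is successful. The success probability is thus at least $c\,t\,\epsilon S/(8H^2)$, which is a positive constant. This proves the claim.

**Step 3: counting successes.** We have

$$\det\Gamma_{l+1}=(\det A_l)^2\det\Gamma_l\,\big(1+|\Gamma_l^{-1/2}A_l^{-1}p_l|^2\big).$$

A success makes the last factor at least $c_1^2L^2\ge L$. On the events of Step 1, $\|\Gamma_{L_1}\|\le L^7$ and $\prod_l(\det A_l)^2\ge L^{-4nS}$. Hence there are at most $22nS$ successes.

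By the claim and Azuma's inequality, with probability $1-o(1)$ at least $p_*L/4$ layers are successful, are not deficient, or have $\mathcal E_l>E_*$. Take $c<p_*/(88n)$. Then some layer is not deficient. It follows that $\Gamma_{L_1}$ has fewer than $\epsilon S$ eigenvalues at most $L^{-6}$.

Let $X(\beta)\in\mathbb R^{nS}$ list the states at layer $L_1$, and let $\mathsf D=DX(0)$. With $P_0=A_{L_1-1}\cdots A_0$,

$$\mathsf D\mathsf D^\top=\tau^2\big(\Gamma_{L_1}-L^{-11}P_0P_0^\top\big).$$

Since $\tau\ge1/L$, the left singular vectors of $\mathsf D$ with singular value at least $L^{-5}$ span a subspace of codimension less than $\epsilon S$.

In a basis matrix of this subspace, choose a square submatrix of maximal absolute determinant. By Cramer's rule, any values on the chosen coordinates extend linearly to a vector of the subspace, with norm increased by a factor of at most $nS\le L$. Let $I$ consist of the points all of whose coordinates were chosen. Then $|I|\ge(1-\epsilon)S$, and the corresponding rows $\mathsf D_I$ have a right inverse $\mathsf R$ with $\|\mathsf R\|\le L^6$.

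**Step 4: the nonlinear map.** Within distance $L^{-4}$ of the initial states and biases, no preactivation meets a kink. There each layer has a $1$-Lipschitz derivative, because $C\tau\log^3L\le1$.

Let $|\beta|\le L^{-17}$, and let $\eta_l$ be the largest displacement of a point at layer $l$. Variation of constants gives

$$\eta_l\le L^3\big(2|\beta|+\max_{l'<l}\eta_{l'}^2\big).$$

By induction, $\eta_l\le3L^{-14}$. The derivative of each layer thus changes by at most $4L^{-14}$. By telescoping, each partial product of Jacobians changes by at most $8L^{-9}$. Summing squares over the at most $L^2$ blocks of $DX$ gives $\|DX(\beta)-\mathsf D\|\le9L^{-8}\le L^{-7}$.

Let $a$ be the vector of required displacements, so $|a|\le\sqrt SL^{-24}\le L^{-23}/2$. The map

$$q\mapsto q-X_I(\mathsf Rq)+X_I(0)+a$$

is a contraction of the ball $|q|\le L^{-23}$ into itself. Its fixed point gives the required shifts $\beta=\mathsf Rq$. ∎

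To amplify these displacements, fix $K\ge1$. A *random shear from $j$ to $j'$ of amplitude $A$* is the map

$$y\mapsto y+A\big(\sin(\nu y_j+\vartheta)-\sin\vartheta\big)e_{j'},$$

where $\nu$ and $\vartheta$ are independent and uniform on $[0,K]$ and $[0,2\pi]$. A *round* applies independent shears of amplitude one in the order $1\to2,\ 2\to3,\ \dots,\ n\to1$, and then applies $y\mapsto y/2$.

**Lemma 4.5 (Separation).** A round $G$ maps $[-3,3]^n$ into $[-5/2,5/2]^n$. There is $C_0=C_0(n)\ge1$ such that, for $y\ne y'$,

$$\mathbb E|G(y)_1-G(y')_1|^{-1/4}\le C_0+C_0(K|y-y'|)^{-1/4}.$$

*Proof.* Each coordinate is changed once, by at most $2$, and is then halved. This gives the inclusion.

Let $\Delta$ be the difference of the two points. A shear replaces $\Delta_{j'}$ by $\Delta_{j'}+2\sin(\nu\Delta_j/2)\cos\vartheta'$, where $\vartheta'$ is uniform given $\nu$. Direct integration gives

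$$\mathbb E|a+a'\cos\vartheta'|^{-1/4}\le C\max\{|a|,|a'|\}^{-1/4},\qquad\mathbb E|\sin(\nu a/2)|^{-1/4}\le C\big(1+(K|a|)^{-1/4}\big).$$

Write $\mathsf m_j=\mathbb E|\Delta_j|^{-1/4}$. After the shear, $\mathsf m_{j'}$ is therefore at most $C\min\{\mathsf m_{j'},\,1+K^{-1/4}\mathsf m_j\}$.

Let $j$ be the largest coordinate of $y-y'$ in absolute value. By the first term in the minimum, $\mathsf m_j\le C|y-y'|^{-1/4}$ at the time when $j$ is used as a source. Now apply the second term along $j\to\dots\to n\to1$. ∎

### 4.3. Proof of Theorem 3.3

A Gaussian $n\times n_{\rm d}$ matrix $\mathsf G$ satisfies $\mathbb E|\mathsf Gx|^{-1}=C/|x|$. By $(A_3)$, there is therefore a matrix $U_0$ with $|U_0|=1$ and $\mathbb E|U_0(d-d')|^{-1}<\infty$. We prove part (2) first.

**Step 1: a network that does not depend on the labels.** We will choose, in this order, large constants $P$, $K$ and $1/\sigma$, then a large $M$, and then a small dyadic number $r_*$. Let $r_\circ$ be the dyadic number in $[T^{-1/2},2T^{-1/2})$, and put $U=\sigma r_*U_0$.

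Leave the first $L_1$ layers unchanged. Let $z$ denote the current state of the input $0$. At scale $r$, give a state $x$ the coordinate $y=(x-z)/r$. In the remaining layers, apply Lemma 4.3 repeatedly, each time conditionally on the past and centered at $z$:

1. For $r=r_*,r_*/2,\dots,2r_\circ$, simulate $y\mapsto y/2$ at scale $r$, and then halve the scale.
2. At scale $r_\circ$, simulate $\lceil7\log_2L\rceil$ independent rounds.
3. At scale $r_\circ$, simulate a single map consisting of one more round followed by a shear from $1$ to $2$ of amplitude $20$. Call the parameters of this shear $(\nu_*,\vartheta_*)$.
4. For $r=r_\circ,2r_\circ,\dots,r_*/2$, simulate $y\mapsto2y$ at scale $r$, and then double the scale.

For large $M\ge3\sqrt n+41$, all these maps agree with $M$-maps on $B_{3\sqrt n+41}$. Let $\Omega$ be the sum of $\omega(r)$ over all applications of the lemma. Then

$$\Omega\le C\omega(r_*)+C(\log L)\,T^{-1/(4n+12)}.$$

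The last term tends to zero by the hypothesis on $T$. So $\Omega$ is as small as we wish for small $r_*$ and large $L$.

Stages 1–4 use a deterministic number of layers, at most $\Omega L\le L/2$. This defines $L_1$. Their expected cost is at most $\Omega$, so their cost is at most $R^2/4$ with probability at least $1-\epsilon/4$. Let $\Psi$ be their combined map, and let $z_{\rm end}$ be the final value of $z$. Take the readout

$$\mathsf o(x)=a_0\big((x-z_{\rm end})_2+20r_*\sin\vartheta_*\big),\qquad a_0=\frac R{2(M+21)},$$

and put $\gamma=a_0r_*$.

**Step 2: tiny balls attain every output.** Let $x_i$ be the state of $d_i$ at layer $L_1$. Call $i$ *good* if $|z_{\rm end}|\le M$ and

$$\mathsf o\circ\Psi\big(x_i+B_{L^{-24}}\big)\supset[-\gamma,\gamma].$$

We bound the probability that $i$ is not good. By (4.1), at layer $L_1$ we have $|z|\le M-1$ and $|x_i-z|\le r_*$, except with probability $CM^{-2}+C\sigma^2$.

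Follow $z$ and the $P$ test points $x_i+(a/P)L^{-24}e_1$, for $1\le a\le P$. As long as (4.4) holds for $z$ and for all pairs of these $P+1$ points, the following are true.

- The center $z$ stays in $B_M$.
- Stages 1 and 4 each change the coordinates $y$ by at most $2M\Omega\le1/2$.
- Stage 1 changes distances in these coordinates by a factor of at most $2$.
- The test points stay in $[-3,3]^n$ through stage 2.

Thus the hypotheses of Lemma 4.3 remain valid until the first failure of (4.4). Such a failure has probability at most $(P+1)^2\Omega$.

Let $\mathcal A_q$ be the event that the initial bounds hold and there is no failure through round $q$ of stage 2. For two test points with coordinate difference $\Delta_q$, put $\mathsf v_q=\mathbb E[|\Delta_q|^{-1/4};\mathcal A_q]$. Then $\mathsf v_0\le L^7$ for large $L$.

Since $\Omega e^{M^2}\le1/2$, a simulated round without failure gives at least half the separation of the exact round. If $K\ge(4C_0)^4$, Lemma 4.5 gives

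$$\mathsf v_{q+1}\le2C_0+\tfrac12\mathsf v_q .$$

Hence $\mathsf v_q\le4C_0+1$ at the end of stage 2. Write $\mathcal A$ for the corresponding event.

Let $\tilde y^a$ be the images of the test points under the exact round of stage 3. Lemma 4.5 gives

$$\mathbb E\big[|\tilde y_1^a-\tilde y_1^{a'}|^{-1/4};\mathcal A\big]\le C\qquad(a\ne a').$$

Given these images, each angle $\alpha_a=\nu_*\tilde y_1^a+\vartheta_*$ is uniform modulo $2\pi$. A pair of these angles is within total variation distance

$$\min\Big\{1,\frac{2\pi}{K|\tilde y_1^a-\tilde y_1^{a'}|}\Big\}\le\Big(\frac{2\pi}{K|\tilde y_1^a-\tilde y_1^{a'}|}\Big)^{1/4}$$

of an independent pair. The number of $a$ with $\sin\alpha_a\ge1/2$ has conditional mean $P/3$, and so does the number with $\sin\alpha_a\le-1/2$. By Chebyshev's inequality, the probability that $\mathcal A$ holds and one of these numbers is zero is at most $18/P+CK^{-1/4}$.

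After the exact final shear, $y_2+20\sin\vartheta_*$ equals $\tilde y_2^a+20\sin\alpha_a$. Outside the exceptional events, it is at least $7$ at one test point and at most $-7$ at another. The errors of stages 3 and 4 total at most $1$. So $\mathsf o\circ\Psi$ takes values above $\gamma$ and below $-\gamma$ on the ball, and the intermediate value theorem applies.

Altogether, $i$ fails to be good with probability at most

$$C\sigma^2+CM^{-2}+18/P+CK^{-1/4}+(P+1)^2\Omega\le\epsilon^2/8$$

for suitable constants. These choices, and hence $\gamma$, do not depend on the input distribution.

**Step 3: fitting the targets.** By Markov's inequality, at least $(1-\epsilon/2)S$ indices are good, with probability at least $1-\epsilon/4$. Apply Lemma 4.4, with $\epsilon/2$, to the first $L_1$ layers. Let $I$ be the set of good indices in the set it provides. All the required events hold with probability at least $1-\epsilon$, and then $|I|\ge(1-\epsilon)S$.

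Freeze $\Psi$ and the readout. Given targets in $[-\gamma,\gamma]^I$, choose a preimage of the $i$th target under $\mathsf o\circ\Psi$ within distance $L^{-24}$ of $x_i$. Lemma 4.4 moves all the $x_i$, $i\in I$, to these preimages at cost at most $L^{-34}$.

The input layer, the readout, stages 1–4 and these last shifts each contribute at most $R^2/4$ to $\operatorname{dist}^2$. The resulting network therefore lies in $\mathcal F_{L,T}(R)$. The conclusion does not mention the auxiliary random shears, so its probability over the inputs and the initialization is at least $1-\epsilon$. This proves (2).

**Step 4: part (1).** Keep the same constants, but take $U=\sigma r_\circ U_0$. Replace stages 1–3 by a single simulation at scale $r_\circ$, described next, and redefine $L_1$ accordingly.

Let $y^i=(x_i-z)/r_\circ$ at layer $L_1$. As before, $|y^i|\le1$ except with probability $C\sigma^2$. Step 1 of Lemma 4.4 bounds $\mathbb E|y^i-y^j|^{-1}$ independently of $L$ and $T$. So, with probability at least $1-\epsilon/2$, all the $y^i$ are $\eta$-separated, for some $\eta>0$ that may depend on $S$ but not on $L$ or $T$.

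Consider the points with $|y^i|\le1$. There is a linear shear $y_1\mapsto y_1+\sum_{j\ge2}t_jy_j$, with $|t_j|\le1/n$, after which their first coordinates are $c\eta/S^2$-separated. Indeed, uniformly random $t_j$ work with positive probability. Follow it by the shear

$$y_2\mapsto y_2+g(y_1)-g(0),$$

where $g$ is smooth, $|g|\le10$, and $g=10Y_i$ at the first coordinate of the $i$th point. On $B_1$, the composition $G$ agrees with an $M'$-map, where $M'\ge M$ does not depend on $L$ or $T$. It satisfies

$$|G(y^i)|\le22,\qquad Y_i\big(G(y^i)_2+g(0)\big)\ge9.$$

For large $T_0$, Lemma 4.3 applies to $G$ at scale $r_\circ$. Then run stage 4, and use $g(0)$ in place of $20\sin\vartheta_*$ in the readout. Now $\Omega\le C\omega(r_*)$, with no term involving $\log L$. The cost and error estimates above apply unchanged. By Markov's inequality, with probability at least $1-\epsilon$ the network lies in $\mathcal F_{L,T}(R)$ and has $Y_if(d_i)\ge\gamma$ for at least $(1-\epsilon)S$ indices. ∎

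## 5. Conclusion

We have determined when fixed-width ResNets near a Gaussian initialization generalize uniformly in depth, for all step sizes between $1/L$ and $1/\sqrt L$. Smooth activation functions always do, at the rate $S^{-1/2}$. Kinked activation functions do so only for step size $O(1/L)$, and a polylogarithmically larger step raises their sample complexity to $\Omega(L)$.

Three questions remain. We have not tracked the dependence of the constants on the widths. Activation functions of intermediate regularity, such as ELU, lie outside Definition 3.1. Finally, the lower bound concerns Euclidean balls and the global minimizers of the corresponding regularized risk. It does not show that gradient descent finds the memorizing networks.
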